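\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Norm}[1]{\left\|#1\right\|}

\title{GraphFM Revisited: Convergence of Feature Momentum\\ via One Tracking Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling makes graph neural networks trainable on large graphs, but it biases their gradients. GraphFM-IB (Yu et al., 2022) counters the bias with moving averages of node features. Its convergence theorem states that, with $K$ layers and constant batch sizes, $O(\epsilon^{-(K+2)})$ Adam-style iterations reach an $\epsilon$-stationary point. We give a short, self-contained proof. Each average is compared with the exact forward pass, and the gradient momentum is treated as one more layer, so that one elementary inequality controls every estimator. This proves the theorem for all $K\ge2$ and also gives $O(\epsilon^{-4})$ iterations at every depth. For $K=1$, we show that the stated $O(\epsilon^{-3})$ is false as a dimension-free bound.
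\end{abstract}

\section{Introduction}

A graph neural network (GNN) builds the feature of a node from the features of its neighbors, layer after layer. On a large graph, nodes and neighbors have to be sampled. The sampling noise then passes through nonlinear layers, and the stochastic gradient is biased. GraphFM-IB \citep{yu2022} stores a moving average of every feature, refreshes it at the sampled nodes only, and updates the weights by an Adam-style step. Theorem~1 of that paper asserts that $\E\|\nabla F(w^\tau)\|\le\epsilon$ can be achieved at a random iterate with
\begin{equation}\label{eq:claim}
\eta=O(\epsilon^K),\quad \beta_1=O(\epsilon^K),\quad 0<\beta_2<1,\quad \beta_{0,k}=O(\epsilon^{K-k}),\quad T=O(\epsilon^{-(K+2)}).
\end{equation}

The original proof measures each layer against the noisy estimate of the layer below. It therefore has to bound the increments of those estimates, convert the residuals into true errors, and unroll nested sums with a different time scale for each layer. The gradient momentum needs a recursion of its own, and two further lemmas are imported.

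In this work, we remove these steps. The proof consists of a tracking inequality for a single moving average, a telescoping identity for a matrix product, and the usual descent step. It relies on no outside result and is given in full in Appendix~\ref{app:proof}. It yields \eqref{eq:claim} for every $K\ge2$ under the original assumptions, as well as $T=O(\epsilon^{-4})$ for every $K\ge 1$. Two examples, which the proof does not use, delimit the statement: \eqref{eq:claim} fails for $K=1$, and its conditions on $\beta_{0,k}$ must be read as upper bounds rather than exact orders.

\section{Related Work}

\textbf{Moving-average methods} for compositional optimization go back to \citet{wang2017} and, for many levels, to \citet{yang2019}. \citet{ghadimi2020} add gradient momentum and obtain $O(\epsilon^{-4})$ for two levels, and \citet{wang2022} do so when only sampled blocks are refreshed. For more levels, \citet{bala2022} and \citet{jiang2026} couple recursions for layerwise residuals and for increments. Their bounds for plain averages need large batches, which they avoid by adding a first-order correction to the algorithm.

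\textbf{Single-timescale analyses} show that plain averages already admit a rate whose exponent is independent of the depth, so that phenomenon is not new here. \citet{shen2022} control the layerwise residuals through smoothness of the fixed-point maps. \citet{huang2024} instead use auxiliary sequences and distances between iterates at pairs of times. The main sequence in both frameworks takes non-adaptive steps.

\textbf{Exact embeddings as the reference} appear in the work closest to ours, \citet{guo2026}. They compare moving-average embeddings with the true ones and obtain $O(\epsilon^{-4})$ for a federated GNN method. They assume bounded weights and embeddings, take non-adaptive steps, and use separate tracking lemmas for embeddings and gradients. We use the same reference, with no such boundedness and with one tracking lemma for both.

\textbf{Adam-style methods} with bounded preconditioners are analyzed by \citet{guo2021}. Our descent step is theirs, as is the use of its negative momentum term to absorb the drift; we reprove it. Our tracking inequality is a form of the standard moving-average estimate \citep{wang2017,wang2022} that allows biased samples. The contribution of this paper is the reduction of the whole GraphFM-IB theorem to these elementary facts.

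\section{The Proposed Analysis of Feature Momentum}

{\bf Notations.} We use the formulation in which \citet[Appendix~C]{yu2022} analyze GraphFM-IB. The objective is
\[
F(w)=f_{K+1}\circ f_K\circ\dots\circ f_1(w),\qquad w\in\R^D,
\]
where $f_{K+1}$ is real-valued and, for $k\le K$, the output of $f_k$ consists of $n$ blocks $f_{k,i}$, one per node. We write $\nabla f_k$ for the transposed Jacobian. Norms are Euclidean for vectors and operator norms for matrices. Hats denote stochastic estimates.

Fix $\beta_{0,k},\beta_1\in(0,1]$, $\beta_2\in(0,1)$, $\eta>0$ and initial values $w^0=w^1$, $u_k^0$, $m^0$, $v^0\ge0$. Put $u_0^t=w^t$. Iteration $t$ visits the layers $k=1,\dots,K$ in order, draws a batch $\B_k^t$ of $B$ nodes, and sets
\begin{equation}\label{eq:u}
u_{k,i}^t=\begin{cases}(1-\beta_{0,k})u_{k,i}^{t-1}+\beta_{0,k}\hat f_{k,i}(u_{k-1}^{t-s}),& i\in\B_k^t,\\ u_{k,i}^{t-1},& i\notin\B_k^t.\end{cases}
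\end{equation}
The lag is $s=0$ in Algorithm~1 of \citet{yu2022} and $s=1$ in their appendix; we cover both. Let $\hat g_k^t$ be the matrix whose $i$-th column block is $\frac nB\hat\nabla f_{k,i}(u_{k-1}^t)$ for $i\in\B_k^t$ and zero otherwise, and let $\hat g_{K+1}^t=\hat\nabla f_{K+1}(u_K^t)$. With $G^t=\hat g_1^t\cdots\hat g_{K+1}^t$, the iteration ends with
\begin{equation}\label{eq:adam}
\begin{aligned}
m^t&=(1-\beta_1)m^{t-1}+\beta_1G^t, &\qquad v^t&=(1-\beta_2)v^{t-1}+\beta_2(G^t)^2,\\
w^{t+1}&=w^t-\eta P^tm^t, & P^t&=\operatorname{diag}\big(1/(\sqrt{v^t}+\epsilon_0)\big).
\end{aligned}
\end{equation}
The output is $w^\tau$, with $\tau$ uniform on $\{1,\dots,T\}$ and independent of the run.

\medskip\noindent
{\bf Motivation of the Proof.} The original analysis regards $f_k(u_{k-1}^t)$ as the target of $u_k^t$. Sampling noise moves this target by about $\beta_{0,k-1}$ per step, even if the weights stand still. This produces an error term $\beta_{0,k-1}^2/\beta_{0,k}^2$ and forces the time scales apart. We use instead the exact quantities
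\begin{equation}\label{eq:y}
y_0^t=w^t,\qquad y_k^t=f_k(y_{k-1}^t)\quad(1\le k\le K),\qquad y_{K+1}^t=\nabla F(w^t),
\end{equation}
and we write $u_{K+1}^t=m^t$. These targets move only when the weights move. Each of $u_1,\dots,u_{K+1}$ is now a moving average of biased samples of its target, and the bias is bounded by the errors of \emph{earlier} layers. Induction on the layer therefore bounds all the errors.

\paragraph{Convergence Analysis.} The assumptions are those of \citet{yu2022} and are listed in Appendix~\ref{app:setting}. Let
\[
\Delta\ \ge\ F(w^1)-\inf F+\sum_{k=1}^{K+1}\Norm{u_k^0-y_k^0}^2,
\qquad \bmin=\min\{\beta_1,\beta_{0,1},\dots,\beta_{0,K}\}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:lip}--\ref{ass:adam}, for any $K\ge1$ and $1\le B\le n$, there are $c,C>0$ depending only on $K,n,B,L_f,L_g,\sigma_g,c_l,c_u,\Delta$ such that $\eta\le c\bmin$ implies
\begin{equation}\label{eq:main}
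\E\Norm{\nabla F(w^\tau)}^2\le C\Big(\frac1{\eta T}+\beta_1+\sigma_f^2\sum_{k=1}^K\beta_{0,k}\Big).
\end{equation}
Consequently, for $0<\epsilon\le1$ and any $0<\beta_2<1$, each of the following choices, with suitable constants, gives $\E\|\nabla F(w^\tau)\|\le\epsilon$.
\begin{enumerate}
\item[(a)] For $K\ge2$: $\eta,\beta_1=\Theta(\epsilon^K)$, $\beta_{0,k}=\Theta(\epsilon^{\max\{K-k,2\}})$ and $T=\Theta(\epsilon^{-(K+2)})$. These satisfy \eqref{eq:claim}.
\item[(b)] For $K\ge1$: $\eta,\beta_1,\beta_{0,k}=\Theta(\epsilon^2)$ and $T=\Theta(\epsilon^{-4})$.
\end{enumerate}
\end{thm}

As in the original analysis, the constants may grow exponentially with $K$ but do not depend on the dimensions of the weights or features. For bounds of this kind, both qualifications in (a) are necessary. Appendix~\ref{app:examples} shows that every layer needs $\beta_{0,k}=O(\epsilon^2)$, and that for $K=1$ no parameters satisfying \eqref{eq:claim} suffice.

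\section{Conclusion}

Measured against the exact forward pass and the exact gradient, feature momentum and gradient momentum obey the same inequality. Applying it once per layer proves the convergence theorem of GraphFM-IB. It also shows that the unmodified updates need only $O(\epsilon^{-4})$ iterations with constant batch sizes.

\appendix
\part*{Appendix}

\section{Convergence Analysis of GraphFM-IB}\label{app:proof}

\subsection{Setting, Assumptions, and Lemmas}\label{app:setting}

Let $\F_{t,k}$ be the history just before layer $k\le K+1$ is sampled in iteration $t$, and let $\E_t=\E[\,\cdot\mid\F_{t,1}]$.

\begin{ass}\label{ass:lip}
The maps $f_{k,i}$ and $f_{K+1}$ are $L_f$-Lipschitz and have $L_g$-Lipschitz Jacobians, and $F$ is bounded below.
\end{ass}

\begin{ass}\label{ass:oracle}
Given $\F_{t,k}$, the batch $\B_k^t$ is uniform. Given $\F_{t,k}$ and the batch, the estimates of layer $k$ are unbiased, $\E\|\hat f_{k,i}-f_{k,i}\|^2\le\sigma_f^2$, and $\|\hat\nabla f_{k,i}\|\le\sigma_g$. Given $\F_{t,K+1}$, the estimate $\hat\nabla f_{K+1}$ is unbiased and has norm at most $\sigma_g$.
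\end{ass}

\begin{ass}\label{ass:adam}
The diagonal entries of $P^t$ lie in $[c_l,c_u]$, where $c_l>0$.
\end{ass}

We write $X\lesssim Y$ if $X\le C'Y$ for some $C'$ depending only on the quantities listed in Theorem~\ref{thm:main}. Put $L=n\max\{1,L_f,L_g,\sigma_g\}$. Then $f_k$ and $\nabla f_k$ are $L$-Lipschitz, and
\begin{equation}\label{eq:g}
\Norm{\nabla f_k}\le L,\qquad \Norm{\hat g_k^t}\le L,\qquad \E[\hat g_k^t\mid\F_{t,k}]=\nabla f_k(u_{k-1}^t).
\end{equation}

\begin{remark}\label{rem:ass}
Assumption~\ref{ass:oracle} spells out the fresh sampling that \citet{yu2022} use implicitly. The value and Jacobian estimates within a layer may share their samples. Assumption~\ref{ass:adam} holds automatically when $\epsilon_0>0$, with $c_u=1/\epsilon_0$, because $\|G^t\|\le L^{K+1}$.
\end{remark}

For a random sequence $x=(x^t)$, define
\[
\M(x)=\frac1T\sum_{t=1}^T\E\Norm{x^t}^2,\qquad \delta x^t=x^t-x^{t-1}.
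\]
All sequences in \eqref{eq:u}--\eqref{eq:y} are square integrable, by induction on $t$ and $k$.

\begin{lemma}[Tracking]\label{lem:track}
Let $u,y,a$ be square-integrable sequences and $p,\beta\in(0,1]$. Suppose that, given some $\sigma$-field that determines $u^{t-1},y^t,a^t$, an update occurs at time $t$ with probability $p$. Without an update, $u^t=u^{t-1}$. Given an update, $u^t=(1-\beta)u^{t-1}+\beta\hat a^t$, where $\hat a^t$ has mean $a^t$ and variance at most $\sigma^2$. Then, with $\alpha=p\beta$,
\[
\M(u-y)\le 2\M(a-y)+\frac4{\alpha^2}\M(\delta y)+\frac{2\,\E\|u^0-y^0\|^2}{\alpha T}+2\beta\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $e^t=u^t-y^t$. Splitting off the variance and then using convexity of $\|\cdot\|^2$,
\begin{align*}
\E\|e^t\|^2&\le(1-p)\,\E\|u^{t-1}-y^t\|^2+p\,\E\|(1-\beta)(u^{t-1}-y^t)+\beta(a^t-y^t)\|^2+p\beta^2\sigma^2\\
&\le(1-\alpha)\,\E\|e^{t-1}-\delta y^t\|^2+\alpha\,\E\|a^t-y^t\|^2+\alpha\beta\sigma^2\\
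&\le\Big(1-\frac\alpha2\Big)\E\|e^{t-1}\|^2+\frac2\alpha\,\E\|\delta y^t\|^2+\alpha\,\E\|a^t-y^t\|^2+\alpha\beta\sigma^2 .
\end{align*}
The last line uses $\|x-z\|^2\le(1+\frac\alpha2)\|x\|^2+(1+\frac2\alpha)\|z\|^2$. Sum over $t=1,\dots,T$, rearrange, and divide by $\alpha T/2$.
\end{proof}

\begin{lemma}[Gradient bias]\label{lem:bias}
$\displaystyle \Norm{\E_tG^t-\nabla F(w^t)}\le L^{K+1}\sum_{k=1}^K\E_t\Norm{u_k^t-y_k^t}$.
\end{lemma}

\begin{proof}
The matrices $J_k=\nabla f_k(y_{k-1}^t)$ are determined by $w^t$, and $\nabla F(w^t)=J_1\cdots J_{K+1}$. Hence
\[
G^t-\nabla F(w^t)=\sum_{k=1}^{K+1}\hat g_1^t\cdots\hat g_{k-1}^t\,(\hat g_k^t-J_k)\,J_{k+1}\cdots J_{K+1}.
\]
In the $k$-th term, everything except $\hat g_k^t$ is determined by $\F_{t,k}$. By \eqref{eq:g}, conditioning on $\F_{t,k}$ replaces $\hat g_k^t$ by $\nabla f_k(u_{k-1}^t)$. The result has norm at most $L^{K+1}\|u_{k-1}^t-y_{k-1}^t\|$, which is zero for $k=1$. Now apply $\E_t$.
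\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each $y_k^t$ in \eqref{eq:y} is a Lipschitz function of $w^t$. For $k\le K$ it is a composition of Lipschitz maps, and $\nabla F$ is a product of bounded Lipschitz factors, so it has a Lipschitz constant $L_F\lesssim1$. Since $\delta w^1=0$ and $\|\delta w^{t+1}\|\le\eta c_u\|m^t\|$, we get $\M(\delta y_k)\lesssim\eta^2\M(m)$ for $0\le k\le K+1$. Define
\[
E_k=\M(u_k-y_k),\qquad \nu=\beta_1+\sigma_f^2\sum_{k=1}^K\beta_{0,k},\qquad R=\frac{\eta^2}{\bmin^2}\M(m)+\frac1{\bmin T}+\nu .
\]

\emph{Tracking.} For $k\le K$, let $a_k^t=f_k(u_{k-1}^{t-s})$. Apply Lemma~\ref{lem:track} to each block of $u_k$, with $\F_{t,k}$, $p=B/n$ and $\sigma=\sigma_f$, and sum over the blocks. For $u_{K+1}=m$, let $a_{K+1}^t=\E_tG^t$ and apply it with $\F_{t,1}$, $p=1$ and $\sigma=L^{K+1}$. In both cases,
\[
E_k\lesssim\M(a_k-y_k)+R .
\]
For $k\le K$ we have $\|a_k^t-y_k^t\|\le L\|u_{k-1}^{t-s}-y_{k-1}^{t-s}\|+L\|\delta y_{k-1}^t\|$, so
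\[
\M(a_k-y_k)\lesssim E_{k-1}+\Delta/T+\eta^2\M(m)\lesssim E_{k-1}+R .
\]
For $k=K+1$, Lemma~\ref{lem:bias} and Jensen's inequality give $\M(a_k-y_k)\lesssim E_1+\dots+E_K$. As $E_0=0$, induction gives $E_k\lesssim R$ for all $k\le K+1$.

\emph{Descent.} Write $g^t=\nabla F(w^t)$. The identity $2xz=x^2+z^2-(x-z)^2$, applied in each coordinate, gives
\[
2\langle g^t,P^tm^t\rangle\ge c_l\|g^t\|^2+c_l\|m^t\|^2-c_u\|m^t-g^t\|^2 .
\]
Insert this in $F(w^{t+1})\le F(w^t)-\eta\langle g^t,P^tm^t\rangle+\frac12L_Fc_u^2\eta^2\|m^t\|^2$, take expectations, and sum over $t$:
\[
c_l\M(g)+c_l\M(m)\le\frac{2\Delta}{\eta T}+c_uE_{K+1}+L_Fc_u^2\eta\,\M(m).
\]
Suppose that $\eta\le c\bmin$ with $c\le1$. Since $E_{K+1}\lesssim R$, there is a constant $C\ge1$, independent of $c$, with
\[
\M(g)+\M(m)\le C\Big(\frac1{\eta T}+\nu+c\,\M(m)\Big).
\]
Taking $c=1/C$ cancels $\M(m)$ and proves \eqref{eq:main}.

\emph{Parameters.} Let $\theta=1/(2C(1+K\sigma_f^2))$ and $q\ge2$. Choose
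\[
\beta_1=\theta\epsilon^q,\qquad \theta\epsilon^q\le\beta_{0,k}\le\theta\epsilon^2,\qquad \eta=c\theta\epsilon^q,\qquad T=\lceil 2C/(\eta\epsilon^2)\rceil .
\]
Then \eqref{eq:main} is at most $\epsilon^2$, so $\E\|\nabla F(w^\tau)\|\le\epsilon$. Part (a) is the case $q=K$, $\beta_{0,k}=\theta\epsilon^{\max\{K-k,2\}}$, and part (b) is the case $q=2$.
\end{proof}

\section{Limits of the Original Statement}\label{app:examples}

This appendix is not needed for Theorem~\ref{thm:main}. In both examples $n=B=1$, all initial values are zero, $\epsilon_0>0$ is fixed, and either lag $s$ is allowed. We call a family of instances \emph{admissible} if Assumptions~\ref{ass:lip} and~\ref{ass:oracle} hold with $L_f,L_g,\sigma_f,\sigma_g,\Delta$ bounded by absolute constants. Assumption~\ref{ass:adam} then follows from Remark~\ref{rem:ass}.

\begin{prop}
For any $k\le K$ and any parameters, some admissible instance has $\E\|\nabla F(w^\tau)\|\ge\sqrt{\beta_{0,k}/8}$. Thus a guarantee of accuracy $\epsilon$ requires $\beta_{0,k}\le8\epsilon^2$.
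\end{prop}

\begin{proof}
Put $b=\beta_{0,k}$ and $r=\sqrt{b/2}$. On $\R^{2+T^2}$, with standard basis $(e_j)$, let $\psi(x)=x_1(1-\|x\|^2)_+^2$. Its gradient is bounded and Lipschitz with absolute constants, equals $e_1$ at $0$, and vanishes for $\|x\|\ge1$. Take
\[
f_k(z)=ze_1+e_2,\qquad \hat f_k=f_k+\xi,\qquad f_{k+1}(u)=r^2\psi\big((u-e_2)/r\big),
\]
with $\xi$ uniform on $\{\pm e_j:j\ge3\}$. All other layers are the identity on $\R$, and all other estimates are exact. Then $F'(0)=r$.

With probability at least $1/2$, the noises $\xi^1,\dots,\xi^T$ use distinct coordinates. On this event, as long as the weights stay at $0$, the vector $x^t=u_k^t-e_2$ satisfies $\|x^0\|=1$ and, inductively,
\[
\|x^t\|^2=(1-b)^2\|x^{t-1}\|^2+b^2\ge(1-b)^2b/2+b^2\ge r^2 .
\]
So $G^t=0$, and the weights stay at $0$ throughout. Hence $\E|F'(w^\tau)|\ge r/2$.
\end{proof}

\begin{prop}
Let $K=1$. For every sufficiently small $\epsilon$ there is an admissible instance on which $\eta=O(\epsilon)$ and $\E\|\nabla F(w^\tau)\|\le\epsilon$ force $T=\Omega(\epsilon^{-10/3})$, whatever the momentum parameters. In particular, \eqref{eq:claim} fails.
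\end{prop}

\begin{proof}
We adapt the random masking argument of \citet{arjevani2023}. Their Lemma~2, which concerns the function of \citet{carmon2020}, provides for each $D$ a function $h:\R^D\to\R$ with these properties:
\begin{itemize}
\item $h(0)-\inf h\le12D$, $\|\nabla h\|_\infty\le23$, and $\nabla h$ is $152$-Lipschitz;
\item if $x$ is supported on the first $j$ coordinates, then $\nabla h(x)$ is supported on the first $j+1$;
\item if $x_D=0$, then $\|\nabla h(x)\|>1$.
\end{itemize}
Let $\lambda=2\epsilon$, $D=\lfloor\lambda^{-2}\rfloor$, $f_1(w)=w$ and $f_2(u)=\lambda^2h(u/\lambda)$, with exact Jacobians. The estimate $\hat f_1(w)$ multiplies the last nonzero coordinate $w_j$, if there is one, by $Z/\rho$, where $\rho=\min\{1,w_j^2\}$ and $Z\sim\mathrm{Bernoulli}(\rho)$. It is unbiased with variance at most $1$, and the instance is admissible.

Let $T_0=0$, and let $T_j$ be the first time that $u_1^t$ has a nonzero coordinate of index at least $j$. By the support property, $w^t$ is supported on the first $j$ coordinates for $t\le T_j$. Thus $T_{j+1}>T_j$ when $T_j$ is finite, and time $T_{j+1}$ requires $Z=1$ at a query whose last nonzero coordinate is $j+1$.

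Each coordinate of $w$ moves by at most $23\lambda\eta c_u$ per step. Put $N=\lfloor(33\lambda\eta c_u)^{-2/3}\rfloor$. Given the history up to a finite $T_j$, a union bound shows that $T_{j+1}\le T_j+N$ has probability at most
\[
N\,(23\lambda\eta c_uN)^2\le1/2 .
\]
So the number of $j\in\{0,\dots,D-2\}$ with $T_j=\infty$ or $T_{j+1}>T_j+N$ stochastically dominates a $\mathrm{Binomial}(D-1,1/2)$ variable. Hence $T_{D-1}\ge N(D-1)/2$ with probability at least $1/2$.

If $T\le N(D-1)/2$, then on this event $w_D^t=0$ and $\|\nabla F(w^t)\|>\lambda$ for all $t\le T$, which gives $\E\|\nabla F(w^\tau)\|>\epsilon$. Finally, $D=\Theta(\epsilon^{-2})$, and $N=\Omega(\epsilon^{-4/3})$ when $\eta=O(\epsilon)$.
\end{proof}

\end{document}
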